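# ON THE NOISE CONDITION IN THE REGULARIZED LEARNING ALGORITHM OF 2-PERSON ZERO-SUM GAME

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Nazin and Poznyak [1] and Tanaka and Homma [2] studied a projected pseudogradient method by which two players learn a saddle point from their realized payoffs. It uses a step size $\gamma$, a lower bound $\varepsilon$ on all probabilities, and a regularization parameter $\delta$. In [2], convergence in mean square is proved under the noise condition $\gamma/(\varepsilon\delta)\to0$. Later work on regularized learning from payoffs (see [3], [4] and [5]) likewise gives sufficient conditions. The nonconvergence results of [6] and [7] concern schemes in which the payoff function is not regularized. We know of no result showing that such a noise condition is necessary.

The factor $1/\varepsilon$ looks like a loss in the proof. It comes from the variance attached to strategies of probability near $\varepsilon$, and near a nondegenerate saddle point these are just the strategies being abandoned. So we ask: *can the noise of a strictly dominated strategy, whose probability tends to zero, defeat the regularization?*

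We show that it can. Such a strategy acts as a second regularization, of strength $\gamma/\varepsilon$, which may have the wrong sign. The algorithm then fails with probability one (Theorem 1). For a class of games of arbitrary size we find the critical value of $\varepsilon\delta/\gamma$, which depends on the second moments of the dominated row (Theorem 2). Finally, for power sequences and bounded payoffs, the noise condition is necessary and sufficient for convergence in all games, both in mean square and with probability one (Theorem 3).

We use the method of perturbed test functions [8]. The proof of Theorem 1 follows ideas of Pemantle [9] and of Brandière and Duflo [10]. Wang and Chizat [11, Proposition 3.1] computed, plane by plane, the effect of a small deterministic curvature on a bilinear game, and our formula (15) is of the same kind. For minimization, it is known that noise can create a slow drift which resembles a regularization [12].

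## 2. Formulation of the game and the algorithm

Player I has $m$ pure strategies and player II has $l$. When the pair $(i,j)$ is chosen, they receive payoffs $\xi$ and $\eta$, whose joint law given the past depends on $(i,j)$ only. We assume that the payoffs are bounded, and put

$$r_{ij}=\mathrm E[\xi\mid i,j]=-\mathrm E[\eta\mid i,j],\qquad R_{ij}=\mathrm E[\xi^2\mid i,j],\qquad A=(r_{ij}).$$

Let $S^k_\varepsilon$ be the set of probability vectors in $\mathbb R^k$ with all coordinates at least $\varepsilon$. Put $c_1=m/(m-1)$ and $c_2=l/(l-1)$. The algorithm of [2] starts from any point of $S^m_{\varepsilon[0]}\times S^l_{\varepsilon[0]}$. Given $p[n]$ and $q[n]$, the players draw $i$ and $j$ independently from these strategies and form

$$\begin{aligned}
\tilde p&=p[n]+c_1\gamma[n+1]\Big(\frac{\xi}{p_i[n]}-\delta[n+1]\Big)\Big(e_i-\frac1m\mathbf 1\Big),\\
\tilde q&=q[n]+c_2\gamma[n+1]\Big(\frac{\eta}{q_j[n]}-\delta[n+1]\Big)\Big(e_j-\frac1l\mathbf 1\Big).
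\end{aligned}\tag{1}$$

Then $p[n+1]$ and $q[n+1]$ are the Euclidean projections of $\tilde p$ and $\tilde q$ on $S^m_{\varepsilon[n+1]}$ and $S^l_{\varepsilon[n+1]}$. We take

$$\gamma[n]=\frac{\bar\gamma}{(n+1)^{\alpha}},\qquad
\varepsilon[n]=\min\Big\{\frac{\bar\varepsilon}{(n+1)^{\beta}},\frac1{m+l}\Big\},\qquad
\delta[n]=\frac{\bar\delta}{(n+1)^{\sigma}},\tag{2}$$

where all six constants are positive, $\beta\ge\sigma$ and $\alpha+\sigma\le1$. The only further requirement of [2] for convergence in mean square is the noise condition $\alpha>\beta+\sigma$.

We write $\gamma_n=\gamma[n+1]$, $\delta_n=\delta[n+1]$, $\varepsilon_n=\varepsilon[n]$, and

$$h_n=\gamma_n/\varepsilon_n,\qquad t_n=\sum_{k<n}\gamma_k .$$

The index $n$ is often omitted. A prime marks the next stage, and $\Delta F=F'-F$. The expectation given the history $\mathcal F_n$ of the first $n$ plays is $\mathrm E_n$. Estimates are meant for large $n$. The positive constants $c,C$ and those in $O(\cdot)$ are nonrandom. Since the projection is nonexpansive and $\varepsilon'\le\varepsilon$,

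$$\|p'-p\|\le\|\tilde p-p\|\le Ch,\qquad \mathrm E_n\|\tilde p-p\|\le C\gamma,\tag{3}$$

and the same holds for $q$.

LEMMA 1. *Let $U_k$ be $\mathcal F_{k+1}$-measurable, and let $a_n$ be constants such that, for large $n$, $|U_k|\le a_n/2$ for all $k\ge n$. Then with probability one (w.p.1), for all large $n$ and all $N>n$,*

$$\Big|\sum_{k=n}^{N-1}(U_k-\mathrm E_kU_k)\Big|\le\frac1{a_n}\sum_{k=n}^{N-1}\mathrm E_kU_k^2+2a_n\log n .$$

PROOF. Since $e^t\le1+t+t^2$ for $|t|\le1$, the two sequences

$$\exp\Big\{\pm a_n^{-1}\sum(U_k-\mathrm E_kU_k)-a_n^{-2}\sum\mathrm E_kU_k^2\Big\}$$

are supermartingales in $N$. Each ever exceeds $n^2$ with probability at most $n^{-2}$. The Borel–Cantelli lemma gives the result. ∎

## 3. Effect of a dominated strategy

In this section we suppose that $\beta<\alpha\le\beta+\sigma$. Then $h_n$ eventually decreases to $0$, and

$$\theta=\lim\varepsilon/h<\infty,\qquad \rho=\lim\delta/h<\infty,\qquad 1/n=O(\gamma h).\tag{4}$$

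Let $m=l+1\ge3$, and let $B$ consist of the first $l$ rows of $A$. Define vectors $w,r,R,d\in\mathbb R^l$ by

$$w_j=\frac1l\sum_{i\le l}r_{ij},\qquad r_j=r_{mj},\qquad R_j=R_{mj},\qquad d=w-r,$$

and write $w(q)=w\cdot q$, and so on. We assume the following.

(a) The game $B$ has a unique saddle point $(p^*,q^*)$, and it is completely mixed.

(b) $\xi\ge0$ whenever $i=m$, and $d_j>0$ for all $j$.

Thus row $m$ is strictly dominated by the uniform mixture of the other rows. The only saddle point of $A$ is $((p^*,0),q^*)$, and the value is $v=w(q^*)>0$.

Let $P$ be the orthogonal projection of $\mathbb R^l$ on $W=\mathbf 1^\perp$. The map $B_0=PB$ is invertible on $W$. Indeed, if $y\in W$ and $By=b\mathbf 1$, then $b=p^*\cdot By=0$, so $q^*+ty$ is optimal in $B$ for small $t$, and $y=0$.

We use the coordinates

$$x=p_m,\qquad u=(p_i-p_i^*+x/l)_{i\le l},\qquad y=q-q^*,\qquad z=(u,y).$$

The point $z$ lies in the compact set $D=\{z\in W\times W:\ p^*+u\ge0,\ q^*+y\ge0\}$. We give $W\times W$ the inner product $\langle\cdot,\cdot\rangle$ with norm $|z|^2=\|u\|^2/c_1+\|y\|^2/c_2$, and put

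$$H(z)=\tfrac12|z|^2,\qquad Jz=(c_1B_0y,\,-c_2B_0^Tu),\qquad \Gamma z=(c_1u,c_2y),$$

$$g=(0,c_2Pd),\qquad z_*=(Pp^*,Pq^*).$$

The map $J$ is skew and invertible. Since $A^Tp=v\mathbf 1+B^Tu-xd$, formula (1) gives

$$\mathrm E_n(\tilde z-z)=\gamma\{Jz+xg-\delta\Gamma(z+z_*)\},\qquad
\mathrm E_n(\tilde x-x)=-\gamma d(q)+O(\gamma\delta).\tag{5}$$

The projection has the form $p'=\tilde p+L-m^{-1}(\sum_k L_k)\mathbf 1$, where $L\ge0$ and $L_k=0$ unless $p'_k=\varepsilon'$. The same is true for $q$. Let $\Lambda$ be the sum of the multipliers of both players, with the multiplier $L_m$ of player I omitted. Then, provided $x'$ and $\varepsilon'$ are small,

$$x'\le\max(\varepsilon',\tilde x),\qquad |z'-\tilde z|\le C\Lambda,\qquad H(z')\le H(\tilde z)-c\Lambda.\tag{6}$$

The first two inequalities need no proviso. The third follows from $H(z')-H(\tilde z)\le\langle z',z'-\tilde z\rangle$, because $u'_i\le-c$ or $y'_j\le -c$ wherever the corresponding multiplier is positive.

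Let $\lambda=\min(p_1,\dots,p_l,q_1,\dots,q_l)$, and let $\lambda^*$ be its value at the saddle point. We call a stage *interior* if $\lambda\ge h^{1/4}$. At an interior stage (3) gives $\Lambda=0$, so $z'=\tilde z$ and $x'=\max(\varepsilon',\tilde x)$.

LEMMA 2. *W.p.1, for all large $n$ and all $N>n$, we have $x_n\le Ch_n\log n$ and*

$$\sum_{k=n}^{N-1}(\tilde x_k-x_k)\le-c\sum_{k=n}^{N-1}\gamma_k+Ch_n\log n.\tag{7}$$

*On the event $\{z_n\to0\}$ we have, moreover, $x_n\le C_1(h_n+\varepsilon_n\log n)$ for large $n$.*

PROOF. Inequality (7) follows from (3), (5) and Lemma 1, with $a_n$ a large multiple of $h_n$. As long as $x'>\varepsilon'$, we have $x'\le\tilde x$. Since $N\gamma_N\to\infty$, (7) shows that there is a last $n\in[N/2,N]$ with $x_n=\varepsilon_n$. Starting (7) there gives $x_N\le Ch_N\log N$.

Call a stage *high* if $x\ge h+\varepsilon$ and $\lambda\ge\lambda^*/2$. At such a stage $|\tilde x-x|\le C\varepsilon$. Apply Lemma 1 to $(\tilde x_k-x_k)1\{k\text{ high}\}$, with $a_n$ a large multiple of $\varepsilon_n$. This gives (7), with $\varepsilon_n$ in place of $h_n$, on every late run of high stages. Such a run cannot cover $[N/2,N]$. On $\{z_n\to0\}$ it starts from $x_n\le Ch_n$, by (3). The last assertion follows. ∎

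The next lemma replaces $x$ in (5) by a function of $q$. The following heuristic, familiar from queueing theory, explains the formula but is not used in the proof. If $\varepsilon\ll h$, then $x$ waits at $\varepsilon$ for about $1/\varepsilon$ stages, jumps by $h\xi$, and descends at speed $\gamma d(q)$. The mean height of this sawtooth is $hR(q)/(2w(q))$.

LEMMA 3. *Put $\omega=x+h$. There are functions $T^\vartheta(q)$, $\vartheta\ge0$, depending only on the game, and functions $f_n(x,q)$, with the following properties, where $T_n=T^{\varepsilon_n/h_n}$.*

(i) *The map $\vartheta\mapsto T^\vartheta$ is continuous into $C^2$, and $T^0(q)=R(q)/(2w(q))$. If $R=0$, then $T^\vartheta$ is constant. Also $T_{n+1}-T_n=O(1/n)$.*

(ii) *Let $\varphi(q)$ be smooth and $F=\varphi(q)f_n(x,q)$. Then $|F|\le C\omega^2$, $|\Delta F|\le C\omega h$ and $\mathrm E_n|\Delta F|\le C\omega\gamma$. At an interior stage,*

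$$\mathrm E_n\Delta F=\gamma\varphi(q)\{hT_n(q)-x\}+O(\gamma\omega^2/\lambda^2).\tag{8}$$

(iii) *If $\theta=0$, then at an interior stage with $x=\varepsilon+O(\gamma)$ we have $\mathrm E_n[\Delta f\mid i=m]=h^2\{T^0(q)+o(1)\}$.*

PROOF. Let $\mathrm E^q$ be the expectation for the payoff $\xi$ in row $m$ when the column has law $q$. For a function $\phi$ of $X>0$ put

$$K\phi(X)=X\,\mathrm E^q\int_X^{X+\xi/X}\phi(t)\,dt .$$

The operator $K$ is linear in $q$. On the bounded continuous functions on $[X_0,\infty)$, or on $(0,\infty)$, its norm is at most $r(q)<w(q)$. Hence the Neumann series gives a solution $\Psi(X,q)$ of

$$w(q)\Psi=K\Psi+\frac{R(q)}{2X},\tag{9}$$

with $|\Psi|\le C/X$. Differentiation gives

$$\partial_X(K\phi)=K(\partial_X\phi)+X^{-1}\{K\phi-\mathrm E^q[\xi\,\phi(X+\xi/X)]\}.$$

In the supremum norm on $[X_0,\infty)$ we therefore have $\|\partial_XK^k\phi\|\le r(q)^k(\|\partial_X\phi\|+2k\|\phi\|/X_0)$. Summing the series gives $|\partial_X\Psi|\le C/X^2$.

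Write $\Psi=R(q)/(2w(q)X)+\Psi_1$. Then

$$\Psi_1=\frac{R(q)}{2w(q)}(w(q)-K)^{-1}K(1/X),\qquad 0\le K(1/X)=X\,\mathrm E^q\log(1+\xi/X^2)\le\mathrm E^q\sqrt\xi .$$

So $\Psi_1$ and all its $q$-derivatives are bounded and continuous for $X>0$. Define

$$T^\vartheta(q)=\vartheta+\frac{R(q)}{2w(q)}+\sqrt\vartheta\,\Psi_1(\sqrt\vartheta,q),\qquad
\psi_n(x,q)=\sqrt\gamma\,\Psi(x/\sqrt\gamma,q),$$

$$f_n(x,q)=\frac1{d(q)}\int_\varepsilon^x\{t-hT_n(q)+\psi_n(t,q)\}\,dt\qquad(x\ge\varepsilon/2).$$

Then $hT_n=\varepsilon+\psi_n(\varepsilon,q)$. This identity and (9) give

$$\partial_xf_n(\varepsilon,q)=0,\qquad
\frac x\gamma\,\mathrm E^q\Big[f_n\Big(x+\frac{\gamma\xi}x,q\Big)-f_n(x,q)\Big]-w(q)\,\partial_xf_n=hT_n(q)-x.\tag{10}$$

By (4), $\varepsilon$ and $\sqrt\gamma$ are $O(h)$. So for $x\ge\varepsilon/2$ the function $\psi_n$ and its $q$-derivatives are $O(h)$. The bounds on $\Psi$ and $\partial_X\Psi$ show that $\psi_n$ and $hT_n$ change by $O(h/n)$ from one stage to the next. This proves (i), and also

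$$|f_n|+\|\partial_qf_n\|\le C\omega^2,\quad |\partial_xf_n|\le C\omega,\quad
|\partial_x^2f_n|\le Ch^2/\gamma,\quad |f_{n+1}-f_n|\le C\omega h/n .$$

Together with (3), these give the three bounds in (ii).

Now consider an interior stage. Replacing $f_{n+1}$ by $f_n$ and $q'$ by $q$ costs $O(\gamma\omega^2/\lambda)$. It remains to examine $f_n(x',q)-f_n(x,q)$.

If $i=m$, then $x'$ differs from $x+\gamma\xi/x$ by at most $\gamma\delta$. This costs $O(\gamma\omega^2)$.

If $i\le l$, then $|\tilde x-x|\le C\gamma/\lambda=o(\varepsilon)$, and

$$f_n(x',q)-f_n(x,q)=\partial_xf_n(x,q)(\tilde x-x)+O(\gamma h^2/\lambda^2).$$

For $x'=\tilde x$ this is Taylor's formula. Otherwise $\tilde x<x'\le\varepsilon\le x$. Then $|\partial_xf_n|\le Ch^2/\lambda$ on $[\tilde x,x]$ by the first part of (10), so both sides are $O(\gamma h^2/\lambda^2)$.

Finally, $\mathrm E_n[(\tilde x-x)1\{i\le l\}]=-\gamma w(q)+O(\gamma\delta)$, and $i=m$ has probability $x$. Thus (10) gives (8). In case (iii) we have $\gamma/x\sim h$, $x=o(h)$ and $\partial_xf_n=O(h^2)$, so (10) gives that assertion too. ∎

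From now on $T=T^\theta$, and

$$\Phi(z)=\{T(q)-T(q^*)\}\,d\cdot y-\rho(\|u\|^2+\|y\|^2).\tag{11}$$

Let $n^+$ be the least $N$ with $\sum_{k=n}^{N-1}\gamma_kh_k\ge1$. By (4), $n^+\le Cn$, so the sequences (2) vary by bounded factors between $n$ and $n^+$. A *segment* is a set of stages $[n,N)$ with $N\le n^+$, and it is *full* if $N=n^+$. We give stage $k$ the *mass* $\gamma_kh_k$. The *occupation measure* of a segment puts this mass at $z_k$ for each of its stages.

LEMMA 4. *W.p.1 the following holds. If the occupation measures of a sequence of segments $[n,N)$, with $n\to\infty$, converge weakly to $\nu$, then $\nu$ is a measure on $D$ invariant under $e^{tJ}$, and*

$$\limsup\{H(z_N)-H(z_n)\}\le\int\Phi\,d\nu .$$

*If $z_k$ stays in a fixed compact subset of the interior of $D$ on these segments, then $H(z_N)-H(z_n)\to\int\Phi\,d\nu$.*

PROOF. Put $U=H(\tilde z)-H(z)$. By (6) and Lemma 2, $\Delta H\le U-c\Lambda$, with equality if $\Lambda=0$. Also $|U|\le Ch$, and

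$$\mathrm E_nU=\gamma\{x\,d\cdot y-\delta\langle z,\Gamma(z+z_*)\rangle\}+O(\gamma^2/\lambda),\qquad
\mathrm E_nU^2\le C\gamma^2/\lambda\le C\gamma h.\tag{12}$$

Lemma 1 with $a_n=1$ shows that $\sum U\le C\log n$ on a segment. Hence $\sum\Lambda\le C\log n$.

Cut the segment into consecutive blocks with $1\le\sum\gamma_k\le2$, leaving a remainder of mass $O(h)$. Call a block *good* if $\sum\Lambda\le\sqrt{h_n}$ on it. The other blocks have total mass $O(\sqrt h\log n)$. Apply Lemma 1, with $a_n=\sqrt{h_n}$, to the coordinates of $\tilde z-z$. By (5), (6) and Gronwall's inequality, on a good block starting at $k_0$,

$$z_k=e^{(t_k-t_{k_0})J}z_{k_0}+O(\sqrt h\log n).\tag{13}$$

Let $\phi$ be smooth. The sum of $\gamma_k\langle\nabla\phi(z_k),Jz_k\rangle$ over a block equals the increment of $\phi(z_k)$, with an error $o(1)$ on good blocks and $O(1)$ on the others. Multiply by $h$ and sum by parts over the blocks. This gives $\int\langle\nabla\phi,Jz\rangle\,d\nu=0$, which is the invariance of $\nu$.

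We next bound the mass of the stages that are not interior. Nazarov's inequality [13] states that if $a(t)$ is a linear combination of $k$ exponentials with purely imaginary exponents, $I$ is an interval and $I_0\subset I$ has positive measure, then

$$\sup_I|a|\le(C|I|/|I_0|)^{k-1}\sup_{I_0}|a| .$$

Along an orbit $e^{tJ}z$ with $z\in D$, each coordinate of $p^*+u$ or $q^*+y$ is such a function, with $k\le2l-1$. Its constant term is $p_i^*$ or $q_j^*$, because $J$ is invertible. So it does not vanish identically, and by compactness $\sup_{[0,2]}|a|\ge c$. Therefore the set $\{t\in[0,2]:|a(t)|\le2h^{1/4}\}$ has measure $O(h^b)$, where $b=1/(8l-8)$. By (13) and Lemma 2, the noninterior stages of a segment have mass $O(h^b)$.

It follows that $\sum\gamma^2/\lambda=O(h^b)$ on a segment. Lemma 1 with $a_n=h_n^{b/2}$ now gives $\sum(U_k-\mathrm E_kU_k)\to0$.

Take $\varphi=d\cdot y$ in Lemma 3. The sum $\sum\Delta F$ telescopes and tends to $0$. Also $\sum(\Delta F-\mathrm E_k\Delta F)\to0$, by Lemma 1 with $a_n=h_n$ applied to $\Delta F\cdot1\{x_k\le h_k\log^2k\}$. The errors in (8) add up to $O(\sqrt h\log^2n)$. The noninterior stages contribute $O(\sum\gamma\omega)=O(h^b\log n)$. Hence

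$$\sum_{k=n}^{N-1}\gamma_k\{x_k-h_kT_k(q[k])\}\,d\cdot y_k\longrightarrow0.\tag{14}$$

By (12) and (14), $\sum U$ tends to the $\nu$-integral of $T(q)\,d\cdot y-\rho\langle z,\Gamma(z+z_*)\rangle$. This function differs from $\Phi$ by a linear function of $z$, whose integral is zero since $\int Jz\,d\nu=0$. This proves the inequality. In the last case of the lemma $\Lambda=0$ throughout, so equality holds. ∎

For the study near the saddle point we add a generic assumption.

(c) The singular values of $B_0$ on $W$ are distinct.

Let $y^{(1)},\dots,y^{(l-1)}$ be orthonormal right singular vectors. The planes $\Pi_k$ spanned by $(B_0y^{(k)},0)$ and $(0,y^{(k)})$ are mutually orthogonal, and $e^{tJ}$ rotates them with distinct speeds. Put

$$\rho_k=\frac{l^2}{2l^2-1}\,(d\cdot y^{(k)})\,(\nabla T(q^*)\cdot y^{(k)}),\tag{15}$$

and number the planes so that $\rho_1$ is the largest.

Let $Gz=(\nabla T(q^*)\cdot y)g-\rho\Gamma z$, and let $\bar G$ be the time average of $e^{-tJ}Ge^{tJ}$. The blocks of $G$ between different planes average to zero. In the basis above, its block on $\Pi_k$ is diagonal, with entries $-\rho c_1$ and $c_2(d\cdot y^{(k)})(\nabla T(q^*)\cdot y^{(k)})-\rho c_2$. This block averages to half its trace. Thus

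$$\bar G=\tfrac12(c_1+c_2)(\rho_k-\rho)\,I\quad\text{on }\Pi_k.\tag{16}$$

Put $s=h+\sqrt\varepsilon$. For a small $\iota>0$, call stage $n$ *regular* if $|z_n|\le\iota$ and $x_n\le C_1(h_n+\varepsilon_n\log n)$. On $\{z_n\to0\}$ all late stages are regular w.p.1, whatever $\iota$ is.

LEMMA 5. *There is an adapted sequence $Z_n$, with $|Z_n|\le C(|z_n|+x_n+h_n)$, such that at late regular stages*

$$Z'=Z+\gamma h(\bar GZ+\varrho)+\mu,\tag{17}$$

$$|\varrho|\le C(\iota|Z|+s),\qquad \mathrm E_n\mu=0,\qquad |\mu|\le Chs,\qquad \mathrm E_n|\mu|^2\le C\gamma hs^2 .$$

*Here $Z,\varrho,\mu$ and $C$ do not depend on $\iota$. If $\rho_1>\rho$ and $a=(0,y^{(1)})$, then w.p.1 on $\{z_n\to0\}$, for all large $n$,*

$$\sum_{n\le k<n^+}\mathrm E_k\langle a,\mu_k\rangle^2\ge c_0s_n^2.\tag{18}$$

PROOF. Define $z^\circ$ by $Jz^\circ=\delta\Gamma z_*-hT_n(q^*)g$. Then $z^\circ=O(h)$ and $\Delta z^\circ=O(h/n)=O(\gamma h^2)$. Put $\zeta=z+f_n(x,q)g-z^\circ$.

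At a regular stage we have $\lambda\ge\lambda^*/2$, $\omega=O(s)$, $\omega^2=O(hs)$ and $\zeta=z+O(h)$. So (5) and (8) give

$$\zeta'=\zeta+\gamma J\zeta+\gamma h\{G\zeta+O(\iota|\zeta|+s)\}+\mu^0,$$

$$\mu^0=\tilde z-\mathrm E_n\tilde z+(\Delta f-\mathrm E_n\Delta f)g .$$

Since $\gamma=h\varepsilon$, we have $|\mu^0|\le C(\gamma+\omega h)\le Chs$ and $\mathrm E_n|\mu^0|^2\le C(\gamma^2+\gamma h\omega^2)\le C\gamma hs^2$.

The map $Q\mapsto QJ-JQ$ is skew for the Hilbert–Schmidt product, and time averaging is the orthogonal projection on its kernel. Hence there is $Q$ with $QJ-JQ=\bar G-G$. Put

$$Z_n=e^{-t_nJ}(I+h_nQ)\zeta_n .$$

We have $(I+hQ)(J+hG)=(J+h\bar G)(I+hQ)+O(h^2)$. Also $\bar G$ commutes with $J$, and $\gamma^2+|\Delta h|=O(\gamma hs)$. This gives (17), with $\mu=e^{-t'J}(I+h'Q)\mu^0$.

We turn to (18). Since $\rho_1>\rho\ge0$, we have $d\cdot y^{(1)}\ne0$ and $R\neq0$, so $T^0(q^*)>0$. At a regular stage $\tilde x\ge x-C_2\gamma$. Call the stage *low* if $x\le\varepsilon+C_2\gamma$. Then $0\le x'-\tilde x\le C_2\gamma\,1\{\text{low}\}$. By (7), on a late run of regular stages,

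$$\sum\gamma_k1\{k\text{ low}\}\ge c\sum\gamma_k-o(1).\tag{19}$$

The variable $\langle a,\mu^0\rangle$ is obtained by centering

$$\gamma(\eta/q_j-\delta)\,y^{(1)}_j+(d\cdot y^{(1)})\Delta f .$$

We claim that its variance at a low regular stage is at least $c\gamma hs^2$, if $\iota$ is small. By (2), one of the following two cases holds.

Suppose that $h^2=o(\varepsilon)$. Since $\mathrm E_n[\eta\mid j]$ is close to $-v\neq0$, the first term has second moment at least $c\gamma^2$. Its mean is $O(\iota\gamma)$. The second term has second moment $O(\gamma h\omega^2)=o(\gamma^2)$. The claim follows, because $\gamma hs^2\sim\gamma^2$.

Suppose that $\varepsilon=O(h^2)$. Then $\theta=0$, $s=O(h)$ and $\gamma=O(h^3)$. By Lemma 3, the conditional mean of $\langle a,\mu^0\rangle$ given $i=m$ has absolute value at least $ch^2$. This event has probability at least $\varepsilon$. So the variance is at least $c\varepsilon h^4=c\gamma h^3$, and the claim follows again.

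Now $\langle a,\mu\rangle=\langle e^{t'J}a,(I+h'Q)\mu^0\rangle$, and $e^{tJ}a$ is periodic. In view of the upper bound on $\mathrm E_n|\mu^0|^2$, the claim holds also for $\langle a,\mu\rangle$ when $t'$ is within a small fixed distance of a multiple of the period. A full segment contains at least $c/h_n$ such intervals of time. Applying (19) to each of them gives (18). ∎

## 4. Convergence and divergence of the algorithm

THEOREM 1. *Let $\beta<\alpha\le\beta+\sigma$, and let the game satisfy* (a), (b), (c). *Suppose that one of the following holds:*

(d) *$\rho_k>\rho$ for all $k$;*

(d′) *$\rho_1>\rho$, $\rho_k\ne\rho$ for all $k$, and $2\alpha-\beta<1$.*

*Then, for any initial condition, w.p.1 the sequence $(p[n],q[n])$ does not converge, although $p_m[n]\to0$.*

PROOF. Lemma 2 gives $p_m[n]\to0$. By the invariance in Lemma 4, the only possible limit of $z_n$ is $0$. We show that $\Omega_0=\{z_n\to0\}$ has probability zero. Let $Z^+$ and $Z^-$ be the components of $Z$ in the sums of the planes with $\rho_k>\rho$ and with $\rho_k<\rho$, respectively.

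*Step 1.* Let $0<b\le1$ and $Y=|Z^+|^2-b^2|Z^-|^2$. Consider a regular stage with $Y\ge Ks^2$, where $K$ is a large constant. There

$$|Z|\le2|Z^+|/b,\qquad s\le|Z^+|/\sqrt K,\qquad |\nabla Y|\le4|Z^+| .$$

By (17), $|\Delta Z|\le Chs$ and $\mathrm E_n|\Delta Z|^2\le C\gamma hs^2$. By (16), $\langle\nabla Y,\bar GZ\rangle\ge c|Z^+|^2$. We can therefore choose $K$ independently of $b$, and then $\iota$ small compared with $b$, so that

$$\mathrm E_n\Delta Y\ge c\gamma h|Z^+|^2,\qquad
\mathrm E_n(\Delta Y)^2\le C\gamma hs^2|Z^+|^2,\qquad |\Delta Y|\le Cs^2\le Y/2,$$

and consequently

$$\mathrm E_n\frac1{Y'}\le\frac1Y-\frac{\mathrm E_n\Delta Y}{Y^2}+\frac{2\,\mathrm E_n(\Delta Y)^2}{Y^3}\le\frac1Y .$$

Suppose that $Y_n\ge2Ks_n^2$. Since $s_k\le s_n$ for $k\ge n$, the maximal inequality shows that $Y$ falls below $Ks_n^2$ before the next irregular stage with conditional probability at most $1/2$.

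Let $\Omega_1$ be the part of $\Omega_0$ on which all stages after a given one are regular. On $\Omega_1$ we have $Y\to0$. Hence, for large $n$, $\mathrm P(\Omega_1\mid\mathcal F_n)\le1/2$ whenever $Y_n\ge2Ks_n^2$. By Lévy's zero–one law, w.p.1 on $\Omega_1$, and hence on $\Omega_0$, we have $Y_n<2Ks_n^2$ for large $n$. Letting $b$ and $\iota$ tend to zero along a sequence, we obtain, w.p.1 on $\Omega_0$,

$$|Z^+|\le\sqrt{2K}\,s+o(|Z^-|),\qquad |\varrho|\le Cs+o(|Z|).\tag{20}$$

*Step 2.* Fix a small $\iota$, and put $\mu=0$ at irregular stages. Take $n_0$ large, and let $n_{j+1}=n_j^+$, $\hat s_j=s_{n_j}$ and $X_j=|Z_{n_j}|/\hat s_j$. Put

$$V_j=\frac1{\hat s_j}\max_{n_j<N\le n_{j+1}}\Big|\sum_{k=n_j}^{N-1}\mu_k\Big|,$$

and let $V_j^a$ be the same quantity with $\langle a,\mu_k\rangle$ in place of $\mu_k$. By Doob's inequality, $\mathrm E_{n_j}V_j^2\le C$.

On $\Omega_0$, Gronwall's inequality gives $|Z|\le C\hat s_j(1+X_j+V_j)$ on the $j$-th segment. We sum the component of (17) along $a$ and use (20). This gives a nonrandom $K_1$ such that

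$$V^a_j\le K_1+o(1)(1+X_j+V_j).\tag{21}$$

Next, $\liminf X_j<\infty$ w.p.1 on $\Omega_0$. Under (d) this follows from (20), since $Z^-=0$. Under (d′) we have $\hat s_{j+1}/\hat s_j\to1$. Put $X_j^-=|Z^-_{n_j}|/\hat s_j$. Since $\bar G$ is negative definite on the planes with $\rho_k<\rho$, variation of constants in (17), together with (20), gives

$$X^-_{j+1}\le(e^{-c}+o(1))X_j^-+C(1+V_j).$$

The arithmetic means of $V_j$ are bounded, by the strong law for martingales. So those of $X_j^-$ are bounded, and by (20) so are those of $X_j$.

*Step 3.* On the $j$-th segment, let $M$ be the martingale of partial sums of $\langle a,\mu_k\rangle/\hat s_j$, and let $[M]$ be the sum of its conditional variances. Let $\mathcal E_j$ be the event that $V_j^a\le K_1+1$ and that $[M]\ge c_0$ at the end of the segment.

Choose $\kappa$ so large that $\exp\{\kappa(K_1+1)-\kappa^2c_0/8\}\le1/2$. The increments of $M$ are $O(h)$. So, for large $j$, Taylor's formula shows that $\cosh(\kappa M)\exp(-\kappa^2[M]/8)$ is a submartingale starting from $1$. Stop it when $|M|>K_1+1$ or when the segment ends. Its final value is at most $\cosh(\kappa(K_1+2))$, and is at most $1/2$ on $\mathcal E_j$. Hence $\mathrm P(\mathcal E_j^c\mid\mathcal F_{n_j})\ge c$. By Chebyshev's inequality there is then $K_2$ with

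$$\mathrm P(\mathcal E_j^c\cap\{V_j\le K_2\}\mid\mathcal F_{n_j})\ge c/2 .$$

Let $K_3$ be any integer. By the conditional Borel–Cantelli lemma, w.p.1, if $X_j\le K_3$ for infinitely many $j$, then for infinitely many of these $j$ we have $V_j\le K_2$ and $\mathcal E_j$ fails. On $\Omega_0$, however, (18) and (21) show that $\mathcal E_j$ holds for every large $j$ with $X_j\le K_3$ and $V_j\le K_2$. Since $\liminf X_j<\infty$ on $\Omega_0$, we conclude that $\mathrm P(\Omega_0)=0$. ∎

The expected payoffs need not be specially chosen for this to happen.

COROLLARY. *Let $\beta<\alpha\le\beta+\sigma$ and $\alpha<2\beta$. Let $A$ satisfy* (a), (c), *$0<r_j<w_j$ for all $j$, and $d\cdot y^{(k)}\ne0$ for all $k$. Then, without changing $A$, the law of the dominated row can be chosen so that w.p.1 the algorithm does not converge.*

PROOF. Here $\theta=0$. Put $R_j=Kw_j+K'(d_j-d(q^*))$. Then $T(q)=K/2+K'(d\cdot y)/(2w(q))$, so (d) holds for large $K'$. Next take $K$ so large that $R_j\ge r_j^2$ for all $j$. Let the entry $(m,j)$ pay $R_j/r_j$ with probability $r_j^2/R_j$, and $0$ otherwise. Theorem 1 applies. ∎

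The next theorem gives the exact threshold on the critical line $\alpha=\beta+\sigma$.

THEOREM 2. *Let $\alpha=\beta+\sigma$, $\beta>\sigma$ and $\alpha+\sigma<1$. Let the game satisfy* (a), (b), (c), *with $p^*$ uniform. Then $\rho=\bar\varepsilon\bar\delta/\bar\gamma$ and*

$$\rho_k=-\frac{l^2\,(r\cdot y^{(k)})(R\cdot y^{(k)})}{2(2l^2-1)\,v}.$$

*For any initial condition, the probability that $(p[n],q[n])$ converges to the saddle point is one if $\rho>\max_k\rho_k$. It is zero if $\rho<\max_k\rho_k$ and $\rho$ is none of the $\rho_k$.*

PROOF. We have $\theta=0$, and $w_j=v$ for all $j$ because $p^*$ is uniform. Thus $T(q)=R(q)/(2v)$ is linear, and (15) gives the formula. Since $2\alpha-\beta=\alpha+\sigma<1$, the last assertion follows from Theorem 1.

Let $\rho>\max_k\rho_k$. Since $\Phi(z)=\langle z,Gz\rangle$, every invariant measure $\nu$ on $D$ satisfies

$$\int\Phi\,d\nu=\int\langle z,\bar Gz\rangle\,d\nu\le-c\int H\,d\nu .$$

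Fix $b>0$. By Lemma 4 and weak compactness, w.p.1 $H$ rises by at most $o(1)$ over any late segment. Moreover, it falls by at least $cb/2$ over any late full segment on which $H\ge b$. So, with $n_{j+1}=n_j^+$,

$$H(z_{n_{j+1}})\le\max\{H(z_{n_j})-cb/2,\ b+o(1)\}.$$

It follows that $\limsup H(z_n)\le b$. Since $b$ is arbitrary and $x_n\to0$, the theorem is proved. ∎

We can now determine the range of exponents in which the algorithm is valid.

THEOREM 3. *For the sequences* (2), *the algorithm converges to a saddle point in every game with bounded payoffs and from every initial condition if and only if $\alpha>\beta+\sigma$. This is true both for convergence w.p.1 and for convergence in mean square.*

*If $\beta<\alpha\le\beta+\sigma$, there is a $3\times2$ game with a unique saddle point, at which $q^*=(\frac12,\frac12)$, such that for any initial condition, w.p.1, the strategies eventually stay away from the saddle point and*

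$$\liminf q_1[n]=0,\qquad\limsup q_1[n]=1.\tag{22}$$

PROOF. *The case $\alpha>\beta+\sigma$.* Let $(p^*[n],q^*[n])$ be the saddle point of $p^TAq-\frac12\delta[n](\|p\|^2-\|q\|^2)$ on $S^m_{\varepsilon[n]}\times S^l_{\varepsilon[n]}$, and put

$$\Theta_n=\|p[n]-p^*[n]\|^2/c_1+\|q[n]-q^*[n]\|^2/c_2 .$$

By Lemma 1 and inequality (16) of [2], $(p^*[n],q^*[n])$ tends to a saddle point of $A$, and

$$\mathrm E_n\Theta'\le(1-c\gamma\delta)\Theta+C\{|\Delta\varepsilon[n]|+|\Delta\delta[n]|+|\Delta(\varepsilon[n]/\delta[n])|+\gamma h+\gamma^2\delta^2\}.$$

For the sequences (2), the expression in braces is $o(\gamma\delta)$. By (3), $\Theta'-\mathrm E_n\Theta'$ is $O(h)$ and has conditional variance $O(\gamma h)$. Our Lemma 1 with $a_n=(h_n/\delta_n)^{1/2}$ therefore gives, w.p.1 and uniformly in $N>n$,

$$\Theta_N\le\Theta_n-\sum_{k=n}^{N-1}\gamma_k\delta_k(c\Theta_k-o(1))+o(1)\qquad(n\to\infty).$$

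Since $\sum\gamma_k\delta_k=\infty$, we get $\liminf\Theta_n=0$. The same inequality excludes late upcrossings of any interval $[b,2b]$ with $b>0$. So $\Theta_n\to0$ w.p.1. Convergence in mean square follows by boundedness.

*The case $\beta<\alpha\le\beta+\sigma$.* Take $\eta=-\xi$ and

$$A=\begin{pmatrix}5&3\\3&5\\1&2\end{pmatrix}.\tag{23}$$

All payoffs are nonrandom, except that the entry $(3,1)$ pays $K$ with probability $1/K$ and $0$ otherwise. Here

$$w=(4,4),\quad d=(3,2),\quad R=(K,4),\quad H=\tfrac23u_1^2+\tfrac12y_1^2,\quad D=\{|u_1|,|y_1|\le\tfrac12\}.$$

The mean of $y_1^2$ on an orbit of $e^{tJ}$ equals $H$.

Let $K=5$, and multiply all payoffs by a large constant $L$. By (1), this is the same as keeping the game and replacing $(\bar\gamma,\bar\delta)$ by $(L\bar\gamma,\bar\delta/L)$. So $(\theta,\rho)$ becomes $(\theta/L,\rho/L^2)$. By Lemma 3 (i), as $L\to\infty$ we have $\rho_1\to1/28$ and $\Phi(z)=y_1^2/8+o(1)|z|^2$ uniformly on $D$. Thus for large $L$ we have $\rho_1>\rho$ and

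$$\int\Phi\,d\nu\ge c\int H\,d\nu\quad\text{for every invariant }\nu\text{ on }D.\tag{24}$$

For $0<b<b'<1/8$, the band $\{b\le H\le b'\}$ is a compact subset of the interior of $D$. By Lemma 4 and (24), $H$ falls by at most $o(1)$ over a late segment spent in this band, and rises by at least $cb/2$ if the segment is full. The steps of $H$ tend to zero. Hence $z_n$ can neither remain in a band forever nor cross it downwards infinitely often.

It follows that $\min(H(z_n),1/8)$ converges, and that its limit is $0$ or $1/8$. Theorem 1 excludes $0$. So $\liminf H(z_n)\ge1/8$ w.p.1, which also rules out convergence in mean square.

The only orbit contained in $D\cap\{H\ge1/8\}$ is the ellipse $H=1/8$. Every limit of occupation measures of full segments is therefore the invariant probability measure on this ellipse. The ellipse passes through $y_1=\pm1/2$, and (22) follows.

*The case $\alpha\le\beta$.* Here $\inf h_n>0$. Take the first two rows of (23), multiplied by a constant $L$ such that $(3L-\bar\delta)h_n\ge1$ for all $n$. In (1) the chosen coordinate satisfies $\tilde p_i\ge p_i+\varepsilon/p_i$. This is at least $1$ when $p_i=\varepsilon$ or $p_i=1-\varepsilon$. So if $p[0]$ is an endpoint of $S^2_{\varepsilon[0]}$, then $p[n]$ is an endpoint of $S^2_{\varepsilon[n]}$ for every $n$, whereas $p^*=(\frac12,\frac12)$. ∎

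As an example, take the game (23) without scaling, with $\bar\gamma=\bar\varepsilon=\bar\delta=1$ and $(\alpha,\beta,\sigma)=(\frac12,\frac13,\frac16)$. Then $\rho=1$ and $\rho_1=(K-4)/28$. The matrix $A$ does not depend on $K$, and the probability of the third row tends to zero for every $K$. For $1\le K<32$ the players learn the saddle point w.p.1. For $K>32$ inequality (24) holds, and w.p.1 player II oscillates forever between his two pure strategies in the sense of (22).

We have not decided the cases $\rho=\rho_k$, nor found the threshold in games with several unused strategies. Theorem 3 does not depend on either question.
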